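# Lowering the Order of the Restricted Isometry Property: Recovery of Almost All Sparse Signals and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inoue proved that $\ell_1$ minimization recovers every $s$-sparse vector in $\mathbf R^n$ if $\delta_{s+s'}+\sqrt{s/s'}\,\delta_{s+2s'}<1$. We study how far the orders in this condition can be lowered when a vanishing fraction of the signals may be lost. For $18\log n\le k\le s\le n/40$, we show that $\sqrt{s/k}\,\delta_k\le c_0$, with an absolute constant $c_0$, gives recovery on all but an exponentially small fraction of the supports. In this range, $\delta_k\le\delta$ therefore guarantees sparsity of order $k/\delta^2$, whereas the sharp uniform bound has order $k/\delta$. When $\log n\ll s\ll n$ and $r\le s'\le s$ are proportional to $s$, the condition $\delta_r+\sqrt{s/s'}\,\theta_{r,s'}<1$, with a fixed margin, suffices for almost all supports and signs. Gaussian examples show that the order $k/\delta^2$ is optimal, and that the constant $1$ is optimal as $r/s'\to0$.

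**Key Words and Phrases:** Compressed sensing, Restricted isometry property, Restricted orthogonality constant, Random support.

## 1 Introduction

Let $A$ be a real $m\times n$ matrix. An unknown vector $x\in\mathbf R^n$ is to be reconstructed from the data

$$y=Ax+z,\qquad \|z\|_2\le\varepsilon. \tag{1}$$

We denote by $x^\star$ any solution of

$$\min_{\tilde x\in\mathbf R^n}\|\tilde x\|_1\quad\text{subject to}\quad\|y-A\tilde x\|_2\le\varepsilon. \tag{2}$$

The noiseless case is $\varepsilon=0$. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns $a_i$, $i\in S$.

**Definition 1.1.** The restricted isometry constant $\delta_k$ is the maximum of $\big|\|Au\|_2^2-1\big|$ over $k$-sparse unit vectors $u$. The restricted orthogonality constant $\theta_{r,b}$ is the maximum of $|\langle Au,Av\rangle|$ over disjointly supported unit vectors that are $r$-sparse and $b$-sparse, respectively. One has $\theta_{r,b}\le\delta_{r+b}$.

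Candès [6] proved recovery under $\delta_{2s}<\sqrt2-1$ by cutting $x^\star-x$ into blocks of size $s$. Inoue allowed all blocks after the first to have another size $s'$. One of his results, which also comes with error bounds for noisy data, is the following.

**Theorem 1.1** (Inoue [13]). In the noiseless case, every $s$-sparse vector is recovered if

$$\delta_{s+s'}+\sqrt{s/s'}\;\delta_{s+2s'}<1. \tag{3}$$

His proof uses $\delta_{s+2s'}$ only as a bound for $\theta_{s+s',s'}$. For a single isometry constant, the best possible condition is now known.

**Theorem 1.2** (Cai and Zhang [5], Zhang and Li [16]). Let $k=ts\ge2$. In the noiseless case, every $s$-sparse vector is recovered if $t<4/3$ and $\delta_k<t/(4-t)$, or if $t\ge4/3$ and $\delta_k<\sqrt{1-1/t}$. For large $s$, neither bound can be increased by a fixed amount.

Inoue was motivated by the difficulty of verifying the restricted isometry property (RIP), and a small $s'$ lowers the orders in (3). But they always exceed $s$. This suggests a question: *can $s$ be removed from the subscripts in (3), while the factor $\sqrt{s/s'}$ is kept?*

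For recovery of every vector the answer is no. By Theorem 1.2, a bound $\delta_k\le\delta<1/2$ guarantees only sparsity about $(1+\delta)k/(4\delta)$. We show that for almost all vectors the answer is yes, up to a constant factor, provided the order is at least logarithmic in $n$.

**Theorem 1.3.** Let $18\log n\le k\le s\le n/40$, put $c_0=1/3000$, and assume that

$$\sqrt{s/k}\;\delta_k\le c_0. \tag{4}$$

Then the following hold for all but a fraction $2e^{-\sqrt{ks}}$ of the sets $S$ of size $s$.

*Noiseless recovery.* Every vector supported on $S$ is recovered exactly.

*Noisy recovery.* For every $x\in\mathbf R^n$,

$$\|x^\star-x\|_1\le4\|x_{S^c}\|_1+160\sqrt s\,\varepsilon. \tag{5}$$

With blocks of unequal sizes we can also find the best constant. A *pattern of size $s$* is a vector $\sigma\in\{-1,0,1\}^n$ with exactly $s$ nonzero entries.

**Theorem 1.4.** For $\alpha,\eta\in(0,1/2]$ there is a constant $C=C(\alpha,\eta)$ with the following property. Let $C\log n\le s\le n/C$ and $\alpha s\le r\le s'\le s$. Assume that $\delta_r\le1-\eta$ and

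$$\delta_1+\sqrt{s/s'}\;\theta_{r,s'}\le1-\eta. \tag{6}$$

Then the following hold for all but a fraction $e^{-s/C}$ of the patterns $\sigma$ of size $s$, where $S=\operatorname{supp}\sigma$.

*Noiseless recovery.* Every $x$ with $\operatorname{sgn}x=\sigma$ is recovered exactly.

*Noisy recovery.* For every $x$ with $\operatorname{sgn}x_S=\sigma$,

$$\|x^\star-x\|_1+\sqrt s\,\|x^\star-x\|_2\le C\big(\|x_{S^c}\|_1+\sqrt s\,\varepsilon\big). \tag{7}$$

Both assumptions follow from $\delta_r+\sqrt{s/s'}\,\theta_{r,s'}\le1-\eta$. This is the condition behind (3), with $s+s'$ replaced by an arbitrarily small fixed multiple $r$ of $s$.

The next theorem shows where these improvements end. We say that a pattern $\sigma$ *fails* if no $x$ with $\operatorname{sgn}x=\sigma$ is a solution of (2) with $y=Ax$ and $\varepsilon=0$.

**Theorem 1.5.** Fix $\eta\in(0,1)$, and let $s\to\infty$ and $n/s\to\infty$. In each of the following cases there are matrices with the stated properties for which a fraction $1-o(1)$ of the patterns of size $s$ fail.

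(a) Fix $d\in[0,1)$ and $\gamma\in(0,1]$, and then any sufficiently small $\alpha>0$. With $r=\lceil\alpha s\rceil$ and $s'=\lceil\gamma s\rceil$,

$$\delta_1\to d,\qquad\delta_r\le d+\eta,\qquad\delta_r+\sqrt{s/s'}\;\theta_{r,s'}\le1+\eta .$$

(b) For $k\le s$ with $\log(s/k)=o(\log(n/s))$,

$$\delta_k^2\le1-e^{-(2+\eta)k/s}\le(2+\eta)\,k/s.$$

Thus the square root in (4) is optimal. The threshold $1$ in (6) is optimal as $r/s'\to0$, for every limiting value of $\delta_1$ and every ratio $s'/s\le 1$.

The examples are Gaussian matrices. Their recovery threshold is due to Donoho and Tanner [9], and related bounds on their isometry constants are in [1]. The new part is the matching lower bound: in the ranges above, *every* matrix that loses a fixed fraction of the signals must have constants comparable to the Gaussian ones.

The closest earlier results on random supports are those of Tropp [15], Candès and Plan [7], and Barg, Mazumdar and Wang [2]. They use random signs, the conditioning of $A_S$, and the bound $\max_{j\notin S}\|A_S^Ta_j\|_2^2\lesssim1/\log n$. Since $\delta_k\le\delta$ bounds this maximum by $O(\delta^2s/k)$, that route requires $s\lesssim k/(\delta^2\log n)$. For fixed $\delta$ and large $n$, this is weaker even than Theorem 1.2. Recently, Chen et al. [8] obtained the Gaussian phase transition for $s,m,n$ proportional, under an $\ell_4$ condition on the projection onto the row space. Like them, we use an approximate dual certificate and a random thinning of the support.

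Our main idea is as follows. Restricted orthogonality limits the number of columns that correlate strongly with a random signed sum of about $r$ columns. A sum of $s$ columns is too long for the RIP to control directly, and the triangle inequality loses a factor $s/r$. We show instead that a truncated third moment of each normalized correlation can only decrease as the sum gets longer. The loss is then exactly $\sqrt{s/r}$, with no logarithm.

Section 2 contains the proofs, and Section 3 compares the conditions for particular orders.

## 2 Proofs

Let $G=A^TA$ and let $D$ be its diagonal part. When $\delta_1<1$ we put $B=GD^{-1}-I$, so that $B_{jj}=0$ and $B_{ji}=G_{ji}/G_{ii}$ for $i\ne j$.

For $0<p\le1$, let $\xi^p$ have independent entries, equal to $1$ and to $-1$ with probability $p/2$ each, and to $0$ otherwise. For all $\xi,h\in\mathbf R^n$,

$$\langle\xi,h\rangle=\langle AD^{-1}\xi,Ah\rangle-\langle B\xi,h\rangle,\qquad\text{and}\qquad \mathbf E\|AD^{-1}\xi^p\|_2^2\le\frac{pn}{1-\delta_1}. \tag{8}$$

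We use two standard facts. The first is the contraction principle. If $\omega_i$ are independent uniform signs, $K\subset\mathbf R^n$ is bounded, and $\psi$ is bounded on $K$, then

$$\mathbf E\sup_{h\in K}\Big(\psi(h)+\sum_{i\in T}\omega_i|h_i|\Big)\le\mathbf E\sup_{h\in K}\Big(\psi(h)+\sum_{i\in T}\omega_ih_i\Big). \tag{9}$$

This follows by averaging over one sign at a time and using $|h_i|-|h_i'|\le|h_i-h_i'|$.

The second is convex concentration [3, Theorem 6.10]. If $F$ is a convex $\ell$-Lipschitz function of independent variables, each taking values in an interval of length $\Delta$, then

$$\mathbf P(F>\mathbf EF+u)\le\exp\big(-u^2/(2\Delta^2\ell^2)\big),\qquad u>0. \tag{10}$$

**Lemma 2.1.** If $k\ge2$, $b=\lfloor k/2\rfloor$ and $\delta_k\le\delta<1$, then for every $h$,

$$(1-\sqrt\delta)\|h\|_2\le\|Ah\|_2+\sqrt{\delta/b}\,\|h\|_1 .$$

*Proof.* As in [6, 13], cut $h$ into blocks $T_0,T_1,\dots$ of size $b$ in decreasing order of magnitude. Then $\|h_{T_j}\|_2\le\|h_{T_{j-1}}\|_1/\sqrt b$ for $j\ge1$. Also $|\langle h_{T_i},(G-I)h_{T_j}\rangle|\le\delta\|h_{T_i}\|_2\|h_{T_j}\|_2$ for all $i,j$. Hence

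$$\|h\|_2^2\le\|Ah\|_2^2+\delta\big(\|h\|_2+\|h\|_1/\sqrt b\big)^2,$$

and we take square roots. ∎

The test function in the next lemma comes from the comparison method of Eaton [10] and Pinelis [14]. Part (b) is a stopping argument of Hoffmann-Jørgensen type [12].

**Lemma 2.2.** Let $c\in\mathbf R^n$, $Z_p=\langle c,\xi^p\rangle$ and $t\ge0$.

(a) $\mathbf E(|Z_p|/\sqrt p-t)_+^3$ is nonincreasing in $p$.

(b) If $\|c\|_\infty\le a$ and $p\|c\|_2^2\le a^2$, then for $p\le q\le1$,

$$\mathbf E\big(|Z_q|-t\sqrt{q/p}\big)_+^3\le30\,a^3(q/p)^{3/2}\,\mathbf P(|Z_p|>t).$$

*Proof.* (a) The function $f(u)=(|u|-t)_+^3$ is $C^2$, and $f''$ is convex. By Taylor's formula,

$$\mathbf Ef\Big(u+\frac{c_i\xi_i^p}{\sqrt p}\Big)=f(u)+\frac{c_i^2}2\int_0^1(1-v)\Big[f''\Big(u+\frac{vc_i}{\sqrt p}\Big)+f''\Big(u-\frac{vc_i}{\sqrt p}\Big)\Big]dv .$$

The bracket is nonincreasing in $p$ by convexity. We apply this to one coordinate at a time, conditionally on the others.

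(b) By (a) and scaling, it suffices to treat $q=p$. Let $\nu$ be the first index at which a partial sum of $Z_p$ exceeds $t$ in absolute value. Lévy's inequality gives $\mathbf P(\nu<\infty)\le2\mathbf P(|Z_p|>t)$.

On the event $\{\nu=l\}$ we have $|Z_p|-t\le a+|R_l|$, where $R_l=\sum_{i>l}c_i\xi_i^p$ is independent of this event. Moreover,

$$\mathbf ER_l^4\le3(p\|c\|_2^2)^2+p\sum_ic_i^4\le4a^4.$$

Hence $\mathbf E(a+|R_l|)^3\le(1+\sqrt2)^3a^3<15a^3$. Summing over $l$ proves (b). ∎

**Lemma 2.3.** Let $0<\beta\le1$, $6\beta^{-2}\log n\le r\le b\le n/2$ and $\delta_1<1$. Let $\vartheta>0$ satisfy $\theta_{r,b}\le(1-\delta_1)\vartheta$, and put

$$p=\frac r{2n},\qquad t=\vartheta\sqrt{\frac{(1+\beta)r}{2b}},\qquad v_j=p\sum_iB_{ji}^2 .$$

Then any $b$ entries in a row of $B$ have sum of squares at most $\vartheta^2$, and $v_j\le\vartheta^2$. Furthermore,

$$\sum_j\mathbf P\big(|(B\xi^p)_j|>t\big)\le2b, \tag{11}$$

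and for $p\le q\le1$,

$$\sum_j\mathbf E\big(|(B\xi^q)_j|-t\sqrt{q/p}\big)_+^3\le60\,b\,\vartheta^3(q/p)^{3/2}. \tag{12}$$

*Proof.* The first claim follows from $\theta_{1,b}\le\theta_{r,b}$ and $G_{ii}\ge1-\delta_1$. Averaging it over all sets of $b$ entries gives $v_j\le pn\vartheta^2/b\le\vartheta^2$.

Let $T=\operatorname{supp}\xi^p$. By Chernoff's bound, $|T|\le(1+\beta)r/2$ except with probability at most $e^{-\beta^2r/6}\le1/n$. In that case $u=D^{-1}\xi^p$ is $r$-sparse and $\theta_{r,b}\|u\|_2\le t\sqrt b$. For $j\notin T$ we have $(B\xi^p)_j=\langle a_j,Au\rangle$, so fewer than $b$ of these numbers exceed $t$ in absolute value. Therefore

$$\mathbf E\,\#\{j\notin T:|(B\xi^p)_j|>t\}\le(b-1)+1=b.$$

Since $B_{jj}=0$, the variable $(B\xi^p)_j$ is independent of the event $j\notin T$, which has probability at least $1/2$. This proves (11). Lemma 2.2(b), applied to each row with $a=\vartheta$, now gives (12). ∎

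**Proof of Theorem 1.3.** It suffices to prove (5). Put $\delta=c_0\sqrt{k/s}\ge\delta_k$. We apply Lemma 2.3 with

$$r=b=\lfloor k/2\rfloor\ge k/3,\qquad\beta=1,\qquad\vartheta=2\delta,\qquad q=2s/n\le1/20.$$

Write $\xi=\xi^q$, $w=B\xi$ and $\tau=t\sqrt{q/p}=4\delta\sqrt{s/b}\le7c_0$. The right side of (12) equals $60b\tau^3$. Since $(u-2\tau)_+^2\le(u-\tau)_+^3/\tau$, the variable

$$Y=\Big(\sum_j(|w_j|-2\tau)_+^2\Big)^{1/2}$$

satisfies $\mathbf EY\le8\tau\sqrt b$.

Let $K=\{h:\|h\|_1+80\sqrt s\|Ah\|_2\le1\}$ and $\rho=\sup_K\|h\|_2$. By Lemma 2.1,

$$\rho^2\le4\max\Big(\frac1{6400s},\frac\delta b\Big)\le\frac1{250\sqrt{ks}}.$$

In particular $\rho\sqrt b\le1$. Since $|\langle w,h\rangle|\le2\tau\|h\|_1+Y\|h\|_2$, it follows from (8) that

$$\mathbf E\sup_{h\in K}\langle\xi,h\rangle\le\frac1{40}+10\tau\le\frac1{20}.$$

Put $F=\sup_K\sum_i|\xi_i||h_i|$. Centering, symmetrization and (9) give

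$$\mathbf EF\le q+2\,\mathbf E\sup_{h\in K}\langle\xi,h\rangle\le\frac3{20}.$$

As a function of the variables $|\xi_i|$, $F$ is convex and $\rho$-Lipschitz. Hence $\mathbf P(F>1/4)\le e^{-\sqrt{ks}}$ by (10).

With probability at least $1-e^{-s/4}\ge1/2$, the support of $\xi$ has at least $s$ elements. Given this event, a uniformly chosen $s$-subset of the support is uniform among all $s$-sets. So all but a fraction $2e^{-\sqrt{ks}}$ of the $s$-sets $S$ satisfy

$$\|h_S\|_1\le\tfrac14\|h\|_1+20\sqrt s\,\|Ah\|_2\qquad\text{for all }h. \tag{13}$$

Now let $h=x^\star-x$. Then $\|Ah\|_2\le2\varepsilon$, and $\|x^\star\|_1\le\|x\|_1$ implies $\|h\|_1\le2\|h_S\|_1+2\|x_{S^c}\|_1$. Together with (13), this gives (5). ∎

For the sharp constant, the error of the approximate certificate must be negligible. In the next lemma and in the proof of Theorem 1.4, $\alpha$ and $\eta$ are fixed. Limits are taken along an arbitrary sequence of matrices that satisfy the hypotheses of that theorem, with $n/s\to\infty$ and $s/\log n\to\infty$.

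**Lemma 2.4.** Fix $\lambda\ge1$ and $\tau>(1-\eta)\sqrt\lambda$. Let $q=\lambda s/n$, $S=\operatorname{supp}\xi^q$ and $w=B\xi^q$. Then

$$Y^2=\sum_{j\in S}w_j^2+\sum_j(|w_j|-\tau)_+^2$$

satisfies $\mathbf EY^2=o(s)$.

*Proof.* Choose $\beta\in(0,1]$ such that $\tau_0=(1-\eta)\sqrt{(1+\beta)\lambda}<\tau$. By (6), Lemma 2.3 applies with $b=s'$ and $\vartheta=(1-\eta)\sqrt{s'/s}$. In its notation,

$$t\le\vartheta\le\min(1,\tau),\qquad t\sqrt{q/p}=\tau_0,\qquad1\le q/p\le2\lambda/\alpha.$$

We also have $\eta\le G_{ii}\le2$. Fix $\kappa\in(0,1)$ and put $J=\{j:v_j>\kappa^2\}$.

*Step 1: the coordinates in $S$.* Using (12) with $1$ in place of $q$, we get

$$\sum_j\mathbf E\big(|\sqrt p\,(B\xi^1)_j|-1\big)_+^3\le60s .$$

For $j\in J$, the variable $\sqrt p\,(B\xi^1)_j$ is a weighted sum of independent signs. Its variance exceeds $\kappa^2$, and its weights are at most $\sqrt p=o(1)$. By the Berry–Esseen theorem, its absolute value exceeds $2$ with probability at least $\mathbf P(|g|>2/\kappa)-o(1)$, uniformly in $j$, where $g$ is standard normal. Hence $|J|=O(s)$ for each fixed $\kappa$.

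Now $\sum_jv_j\le\kappa^2n+|J|$, and $\kappa$ is arbitrary. Thus $\sum_jv_j=o(n)$, that is,

$$\|B\|_F^2=o(n^2/s). \tag{14}$$

Since $w_j$ is independent of the event $j\in S$, we obtain $\mathbf E\sum_{j\in S}w_j^2=q^2\|B\|_F^2=o(s)$.

*Step 2: the coordinates in $J$.* By the Cauchy–Schwarz inequality for the trace,

$$\sum_{j\in J}\mathbf Ew_j^2\le\frac q{\eta^2}\operatorname{tr}(A_JA_J^TAA^T)\le\frac q{\eta^2}\,\|A_J^TA_J\|_F\,\|G\|_F .$$

The row bound of Lemma 2.3 gives $\|A_J^TA_J\|_F^2\le4|J|(1+\lceil|J|/b\rceil)=O(s)$. By (14), $\|G\|_F^2\le4n+4\|B\|_F^2=o(n^2/s)$. So the sum is $o(s)$.

*Step 3: the coordinates outside $J$.* Let $I_j=\{i:|B_{ji}|>\kappa\}$. Once $b>\kappa^{-2}$, the row bound gives $|I_j|\le\kappa^{-2}$. Write $w_j=w_j'+w_j''$, where $w_j''$ collects the terms with $i\in I_j$.

The two parts are independent and symmetric, and the same is true at density $p$. Deleting the terms in $I_j$ therefore at most doubles each probability in (11). Lemma 2.2(b) with $a=\kappa$ yields

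$$\sum_{j\notin J}\mathbf E(|w_j'|-\tau)_+^2\le\frac1{\tau-\tau_0}\sum_{j\notin J}\mathbf E(|w_j'|-\tau_0)_+^3\le M\kappa^3s,$$

where $M=120(2\lambda/\alpha)^{3/2}/(\tau-\tau_0)$ does not depend on $\kappa$.

Let $N_j=|I_j\cap S|$, which is independent of $w_j'$. If $N_j=0$, then $w_j=w_j'$. If $N_j=1$, then $|w_j''|\le\vartheta\le\tau$. In all cases $|w_j''|\le\kappa^{-2}$. Hence

$$(|w_j|-\tau)_+^2\le(|w_j'|-\tau)_+^2+2(w_j')^2\,\mathbf 1_{N_j\ge1}+2\kappa^{-4}\,\mathbf 1_{N_j\ge2}.$$

Summed over $j$, the last two terms have expectation at most

$$2\kappa^{-2}q^2\|B\|_F^2+2\kappa^{-8}nq^2=o(s).$$

The three steps give $\limsup\mathbf EY^2/s\le M\kappa^3$. Letting $\kappa\to0$ completes the proof. ∎

**Proof of Theorem 1.4.** It suffices to prove (7) for all late terms of a sequence as above, with constants depending only on $\alpha$ and $\eta$. Put

$$\Lambda=100\eta^{-3/2},\qquad K=\{h:\|h\|_1+\Lambda\sqrt s\|Ah\|_2\le1\}.$$

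Lemma 2.1 with $k=r$ gives $\rho=\sup_K\|h\|_2\le C_1/\sqrt s$, where $C_1=C_1(\alpha,\eta)$.

In the setting of Lemma 2.4 we have $|\langle w,h\rangle|\le\tau\|h_{S^c}\|_1+Y\|h\|_2$. So (8) implies

$$\mathbf E\sup_{h\in K}\big(|\langle\xi^q,h\rangle|-\tau\|h_{S^c}\|_1\big)\le\frac{\sqrt{\lambda/\eta}}\Lambda+o(1). \tag{15}$$

Now take $\lambda=1/(1-\eta)\le2$ and $q=\lambda s/n$. Let $S'$ contain each index independently with probability $2q$, and let $S$ keep each element of $S'$ independently with probability $1/2$. Independent signs on $S$ give a vector $\xi$ distributed as $\xi^q$. Define the nonnegative variables

$$U=\sup_{h\in K}\big(|\langle\xi,h\rangle|-(1-\eta/2)\|h_{S^c}\|_1\big),$$

$$V=\sup_{h\in K}\big(\|h_S\|_1-\|h_{S'\setminus S}\|_1-2\|h_{(S')^c}\|_1\big).$$

Since $1-\eta/2>\sqrt{1-\eta}=(1-\eta)\sqrt\lambda$, inequality (15) bounds $\mathbf EU$.

Given $S'$, the first two terms in $V$ equal $\sum_{i\in S'}\omega_i|h_i|$ with independent signs $\omega_i$. By (9), $\mathbf EV$ is therefore bounded by (15) with $(2\lambda,2)$ in place of $(\lambda,\tau)$. Thus, eventually,

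$$\mathbf E(U+V)\le\frac4{\Lambda\sqrt\eta}+o(1)\le\frac\eta{24}.$$

Put $\Phi_\xi(h)=\langle\xi,h\rangle+\|h_{S^c}\|_1$. For $h\in K$, the definition of $V$ gives $\|h\|_1\le3\|h_{S^c}\|_1+V$, and so

$$\Phi_\xi(h)\ge\frac\eta2\|h_{S^c}\|_1-U\ge\frac\eta6\|h\|_1-U-V.$$

It follows that

$$F(\xi)=\sup_{h\in K}\Big(\frac\eta6\|h\|_1-\Phi_\xi(h)\Big)=\sup_{h\in K}\Big(\Big(\frac\eta6-1\Big)\|h\|_1+\sum_i\big(|\xi_i||h_i|-\xi_ih_i\big)\Big)$$

has mean at most $\eta/24$. The last expression is convex and $2\rho$-Lipschitz on $\mathbf R^n$. By (10), $\mathbf P(F>\eta/12)\le e^{-cs}$ with $c=c(\alpha,\eta)>0$.

Replacing an entry of $\xi$ by zero does not increase $F$, and $\mathbf P(|S|\ge s)\to1$. Passing to a random $s$-subset as before, we find that $F(\sigma)\le\eta/12$ for all but a fraction $2e^{-cs}$ of the patterns of size $s$. For these patterns, homogeneity gives

$$\Phi_\sigma(h)\ge\frac\eta{12}\big(\|h\|_1-\Lambda\sqrt s\|Ah\|_2\big)\qquad\text{for all }h.$$

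Finally, let $S=\operatorname{supp}\sigma$, $\operatorname{sgn}x_S=\sigma$ and $h=x^\star-x$. Then

$$0\ge\|x+h\|_1-\|x\|_1\ge\Phi_\sigma(h)-2\|x_{S^c}\|_1.$$

Hence $\|h\|_1\le(24/\eta)\|x_{S^c}\|_1+2\Lambda\sqrt s\,\varepsilon$. Lemma 2.1 supplies the $\ell_2$ bound in (7). ∎

**Proof of Theorem 1.5.** Put $L=\log(n/s)$, $\beta=\eta/8$ and $m=\lfloor2sL/(1+\beta)\rfloor$. Let $A=\Gamma/\sqrt m$, where $\Gamma$ has independent standard normal entries. All estimates below hold with probability tending to one.

*Almost all patterns fail.* Let $\|v\|_{(m)}$ be the $\ell_2$ norm of the $m$ largest entries of $v$ in absolute value. This norm is dominated by $\|\cdot\|_2$, so Gordon's inequality [11] gives

$$\mathbf E\min_{\|u\|_2=1}\|\Gamma^Tu\|_{(m)}\ge\mathbf E\|g\|_{(m)}-\sqrt m,$$

where $g$ is standard normal in $\mathbf R^n$.

For each fixed $c\in(0,1)$, the number of entries with $|g_i|>c\sqrt{2L}$ is binomial, and its mean divided by $m$ tends to infinity. Hence $\mathbf E\|g\|_{(m)}\ge(1-o(1))\sqrt{2mL}$. The minimum above is $1$-Lipschitz in $\Gamma$, so its variance is at most one. Since $\|v\|_{(m)}\le\sqrt m\|v\|_\infty$, we obtain

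$$\|A^Tu\|_\infty\ge(1-o(1))\sqrt{(1+\beta)/s}\;\|u\|_2\qquad\text{for all }u. \tag{16}$$

Fix a pattern $\sigma$. If it does not fail, the optimality condition for (2) gives a vector $u$ with $\|A^Tu\|_\infty\le1$ and $\langle A\sigma,u\rangle=s$. But $\|A\sigma\|_2=(1+o(1))\sqrt s$, so $\|u\|_2\ge(1-o(1))\sqrt s$, contrary to (16).

Thus the expected fraction of patterns that do not fail tends to zero. By Markov's inequality, a fraction $1-o(1)$ fail. This remains true when $A$ is multiplied by a positive number.

*Nets.* Suppose $l\le s$ and $\log(s/l)=o(L)$. On each support of size $l$, take a $(1/L)$-net of the unit sphere with at most $(3L)^l$ points. Together these nets have at most

$$(3eLn/l)^l=e^{(1+o(1))lL} \tag{17}$$

points. The norm of a quadratic or bilinear form is at most $(1-2/L)^{-1}$ times its largest absolute value on the nets.

For a fixed unit vector $u$, the variable $m\|Au\|_2^2$ is $\chi^2_m$. Put $H(v)=v-1-\log v$. By Chernoff's bound, the upper tail of $\|Au\|_2^2$ at $v>1$ and its lower tail at $v<1$ are at most $e^{-mH(v)/2}$.

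*Part (b).* Define $\delta\in(0,1)$ by $\delta^2=1-e^{-2(1+2\beta)k/s}$. Choose $c$ between $1/(1+\delta)$ and $1/(1-\delta)$ such that $H(c(1-\delta))=H(c(1+\delta))$. The common value equals the average of the two, which is

$$H(c)-\tfrac12\log(1-\delta^2)\ge(1+2\beta)k/s.$$

So each net point violates $\big|\|Au\|_2^2/c-1\big|\le\delta$ with probability at most

$$2\exp\Big(-(1-o(1))\frac{1+2\beta}{1+\beta}\,kL\Big).$$

By (17), $\delta_k(A/\sqrt c)\le\delta/(1-2/L)$. Since $4\beta<\eta$, the ratio $(1-e^{-(2+\eta)v})/(1-e^{-(2+4\beta)v})$ has infimum greater than one on $(0,1]$. Therefore $A/\sqrt c$ satisfies (b).

*Part (a).* We have $H(1\pm\delta)\ge\delta^2/4$ for $0<\delta<1$. For fixed $\alpha<1/16$, the same union bound with $c=1$ and $\delta=3\sqrt{r/s}$ gives $\delta_r(A)\le4\sqrt\alpha$. As this holds for every such $\alpha$, also $\delta_1(A)\to0$ in probability.

For fixed disjointly supported unit vectors $u,v$, the variable $\langle Au,Av\rangle/\|Au\|_2$ is $N(0,1/m)$. By (17), its absolute value is at most $\sqrt{(1+2\beta)(\alpha+\gamma)}$ for all disjointly supported pairs of net points of sparsities $r$ and $s'$. Therefore

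$$\sqrt{s/s'}\;\theta_{r,s'}(A)\le(1+o(1))\sqrt{(1+4\sqrt\alpha)(1+2\beta)(1+\alpha/\gamma)}.$$

For sufficiently small $\alpha$, the right side is at most $1+\eta/2$, and $4\sqrt\alpha\le\eta/2$. The matrix $\sqrt{1-d}\,A$ then satisfies

$$\delta_1\to d,\qquad\delta_r\le d+\eta/2,\qquad\sqrt{s/s'}\,\theta_{r,s'}\le(1-d)(1+\eta/2).$$

This proves (a). ∎

## 3 Discussions

In (1)–(3) the ratios of the orders to $s$ are fixed, $\log n=o(s)$ and $s=o(n)$. Strict inequalities are meant with a fixed margin.

(1) Let $k\le s$. In Theorem 1.4, take $r$ to be a small multiple of $k$ and $s'=k-r$. Since $\theta_{r,s'}\le\delta_k$, almost all patterns are recovered under

$$\delta_1+\sqrt{s/k}\;\delta_k<1. \tag{18}$$

Thus, for $\delta<1/2$, the bound $\delta_k\le\delta$ guarantees recovery of almost all patterns when $k\le s<(1-\delta)^2k/\delta^2$. By Theorem 1.5(b), it does not when $s>2k/\delta^2$. For small $\delta$, this determines the guaranteed sparsity within a factor tending to $2$.

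(2) For particular orders we obtain the following conditions on $\delta_k$.

| Order $k$ | All vectors recovered (sharp, Theorem 1.2) | Almost all patterns recovered, by (18) | Almost all patterns can fail |
|---|---|---|---|
| $s$ | $\delta_k<1/3$ | $\delta_k<1/2$ | $\delta_k\le0.93$ |
| $s/4$ | $\delta_k<1/15$ | $\delta_k<1/3$ | $\delta_k\le0.63$ |
| $s/100$ | $\delta_k<1/399$ | $\delta_k<1/11$ | $\delta_k\le0.141$ |

If the columns have unit norm, then $\delta_1=0$ and (18) becomes $\delta_k<\sqrt{k/s}$. In particular, $\delta_s<1$ is then sufficient.

(3) For recovery of every vector and $r,s'\le s$, the sharp condition of Cai and Zhang [4] is

$$\delta_r+\frac{2s-r}{\sqrt{rs'}}\,\theta_{r,s'}<1.$$

Its coefficient is unbounded as $r/s\to0$. For almost all patterns, Theorems 1.4 and 1.5(a) show that the best coefficient in this limit is exactly Inoue's $\sqrt{s/s'}$.

(4) The exceptional supports in Theorem 1.3 cannot be removed. Put $N=\lceil\sqrt{ks}/c_0\rceil$ and suppose that $N\le s/2$. Let $u$ be the indicator vector of $\{1,\dots,N\}$, and take $A$ with $A^TA=I-uu^T/N$. Then $\delta_k=k/N$, so (4) holds.

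Since $Au=0$, recovery fails for some vector on every $S\supset\{1,\dots,N\}$. These sets form a fraction at least $(s/2n)^N$ of all $s$-sets. So when $n/s$ is bounded and $s/k$ is large, the exponent $\sqrt{ks}$ in Theorem 1.3 is optimal up to a constant factor.

(5) Two questions are not settled here. The threshold is exact for $\theta_{r,s'}$ as $r/s'\to0$, but for $\delta_k$ alone the factor $2$ in item (1) remains. We also have not determined the guaranteed sparsity for orders $k$ much smaller than $\log n$.
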